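# The densest lattices with a Voronoi-reduced basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lattice basis is Voronoi-reduced (VR) if every point of its fundamental parallelotope can be decoded to a corner. Under this hypothesis, the decision boundary functions of Corlay, Boutros, Ciblat and Brunel, and the ReLU networks computing them, solve the closest vector problem exactly. We ask how dense a lattice with such a basis can be, and we answer in every dimension. In dimension $8k+r$ the unique optimum is $E_8^k\oplus L_r$, where $L_0,\dots,L_7$ are $0,A_1,A_2,A_3,D_4,A_5^{+3},E_6^*,E_7^*$. In particular, the coding gain never exceeds 3 dB. We also prove that $A_n$ is asymptotically, but not exactly, optimal among indecomposable lattices, and that every lattice of dimension $n$ has a VR basis if and only if $n\le3$.

## 1. Introduction and Main Results

This paper continues the study of lattice decoding inside the fundamental parallelotope begun by Corlay et al. (2018, 2019, 2020). It can be read independently of these articles.

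Their decoder first translates the received point into the parallelotope. It then finds each coordinate of the closest lattice point by comparing the received point with a continuous piecewise linear function. For several root lattices this function has exponentially many pieces, yet folding reduces it to a small deep network. Each coordinate is decided by one bit, so the decoder is exact only if the basis is VR.

Corlay et al. (2019) argue that dense lattices are the right source of such functions. However, their basis of $A_n$ is VR while their bases of $D_n$ and $E_n$ are not. It is natural to ask whether this reflects a choice of bases or a conflict between density and exact decoding:

*What is the densest lattice of dimension $n$ that has a VR basis?*

VR bases were known for $A_n$, $D_4$ and $E_8$, and the Leech lattice was known to have none. To our knowledge, no general restriction was available. Appendix A reviews related work and credits the classical tools we use.

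### 1.1 Main Results

1. We prove a structure theorem. An indecomposable lattice with a VR basis is similar to $E_6^*$, $E_7^*$ or $E_8$, or its dual has a basis of vectors of length at most $\sqrt2/d_{\min}$ (Theorem 4). Hence $D_n$ ($n\ge5$), $E_6$ and $E_7$ have no VR basis.

2. We find the densest lattice with a VR basis in every dimension and show that it is unique (Theorem 10). The coding gain is at most $2$, with equality only for $E_8^k$.

3. We deduce that a densest lattice packing has a VR basis exactly in dimensions $1,2,3,4,8$ (Corollary 11).

4. We show that the best density of an indecomposable lattice with a VR basis is $1+O(n^{-1/4})$ times that of $A_n$, and is strictly larger than that of $A_n$ for $n\ge5$ (Theorem 12).

5. We prove that all lattices of dimension at most three have a VR basis, and give counterexamples from dimension four on (Theorem 13).

## 2. Lattices, Voronoi cells, and thin vectors

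### 2.1 Lattices and Voronoi cells

Let $\Lambda\subset\mathbb R^n$ be a lattice with basis $\mathcal B=\{b_i\}_{i=1}^n$, Gram matrix $\Gamma$ and minimum distance $d$. The dual basis $\{u_i\}$ generates $\Lambda^*$ and has Gram matrix $\Gamma^{-1}$. The *determinant* of $\Lambda$ is $\det\Gamma$. We measure density by
$$\Delta(\Lambda)=(2/d^2)^n\det\Gamma .$$
The packing density is proportional to $\Delta^{-1/2}$, and the coding gain is $\gamma=2\Delta^{-1/n}$. For a symmetric matrix $M$ we write $M(z)=z^TMz$. The all-one vector is $\mathbf 1$.

Let $\mathcal V$ be the Voronoi cell of the origin. Its facets correspond to the *relevant* vectors $v$, and $\mathcal V=\{y: y\cdot v\le |v|^2/2\text{ for all relevant }v\}$. We use the following standard facts (see Conway and Sloane, 1999).

- A vector $v\neq0$ is relevant if and only if $0$ and $v$ are the only lattice points closest to $v/2$. Then $v/2$ is in the relative interior of the facet.
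- The lattice points closest to a given point are the vertices of a Delaunay polytope, whose edges are relevant vectors.
- The Voronoi cell of an orthogonal sum is the product of the cells of the summands.

A lattice is *indecomposable* if it is not an orthogonal sum of two nonzero lattices. Let $\mathcal P(\mathcal B)=\{\sum t_ib_i:0\le t_i\le1\}$.

**Definition 1.** $\mathcal B$ is *Voronoi-reduced* if every point of $\mathcal P(\mathcal B)$ has a corner of $\mathcal P(\mathcal B)$ among its closest lattice points. A *VR lattice* is a lattice that has such a basis.

Ties on the boundary are thus allowed, as they are for the basis of $E_8$ in Corlay et al. (2020). Forbidding them would only shrink the class.

### 2.2 Thin vectors

Put $h(u)=\max_{y\in\mathcal V}u\cdot y$. We call a nonzero $u\in\Lambda^*$ *thin* if $h(u)\le1$. Linear programming duality gives
$$h(u)=\min\Big\{\tfrac12\sum_v\lambda_v|v|^2:\ u=\sum_v\lambda_vv,\ \lambda_v\ge0\Big\},\tag{1}$$
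where $v$ may range either over the relevant vectors or over all of $\Lambda$.

**Lemma 2.** *$\mathcal B$ is VR if and only if every $u_i$ is thin.*

*Proof.* Suppose every $u_i$ is thin. Let $x$ be closest to an interior point $y$ of $\mathcal P(\mathcal B)$. Then $|u_i\cdot(y-x)|\le1$ and $0<u_i\cdot y<1$, so $u_i\cdot x\in\{0,1\}$. Boundary points follow because Voronoi cells are closed.

Conversely, suppose $u_i\cdot y>1$ for an interior point $y$ of $\mathcal V$. Put $x=\sum_j\lfloor u_j\cdot y\rfloor b_j$. The unique lattice point closest to $y-x\in\mathcal P(\mathcal B)$ is $-x$, whose $i$-th coordinate is negative. ∎

A thin vector $u$ is *compact* if $|u\cdot v|\le1$ for every relevant $v$. Otherwise we call it a *mirror*. A VR basis is compact if all the $u_i$ are.

**Lemma 3.** *(i) If $u$ is compact, then $d^2|u|^2\le2$.*

*(ii) If $u$ is a mirror, then $v=2u/|u|^2$ is relevant, and $\pm v$ are the only relevant vectors whose product with $u$ is outside $\{0,\pm1\}$. The reflection in $u^\perp$ preserves $\Lambda$.*

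*Proof.* (i) The point $(d^2/2)u$ lies in $\mathcal V$.

(ii) Let $v$ be relevant with $u\cdot v\ge2$. Since $v/2\in\mathcal V$, we have $u\cdot v=2$. So $u$ attains its maximum over $\mathcal V$ in the relative interior of the facet of $v$, and is normal to this facet. Hence $v=2u/|u|^2$. The reflection is $x\mapsto x-(u\cdot x)v$. ∎

## 3. The structure of VR lattices

We call a lattice *exceptional* if it is similar to $E_6^*$, $E_7^*$ or $E_8$.

**Theorem 4.** *A lattice is VR if and only if it is an orthogonal sum of exceptional lattices and of a lattice, possibly zero, with a compact VR basis. A compact VR basis satisfies $d\,|u_i|\le\sqrt2$ for all $i$.*

*Proof.* The last claim is Lemma 3(i). Let $R$ be a root lattice and $u\in R$ a root. Then $u$ is also a vector of $R^*$, so (1) gives $h(u)\le|u|^2/2=1$ for the lattice $R^*$. Thus $R^*$ is VR. Orthogonal sums of VR lattices are VR, which proves sufficiency.

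Now take a VR basis. Suppose that its dual basis contains a mirror $u$ and a compact vector $s$ that are not orthogonal. With $v=2u/|u|^2$, compactness gives $s\cdot v=\pm1$. The reflection of $s$ in $u^\perp$ is therefore $s\mp u$, which is again compact. Replacing $u$ by this vector gives a VR basis with one mirror fewer. We call this step an *exchange*.

After finitely many exchanges, every remaining mirror is orthogonal to every compact vector of the basis. Then $\Lambda$ splits orthogonally into a lattice with a compact VR basis and a lattice whose dual basis consists of mirrors.

Let $u,u'$ be two of these mirrors, with $u\cdot u'\ne0$. Lemma 3(ii) gives $2|u\cdot u'|=|u|^2=|u'|^2$. Group the mirrors into connected classes under non-orthogonality, and scale each class to squared length $2$. Each class then generates an indecomposable integral lattice $R$ spanned by roots. By Witt's theorem, $R$ is $A_k$, $D_k$, $E_6$, $E_7$ or $E_8$. The corresponding summand of $\Lambda$ is $R^*$, and each mirror $u$ of the class is relevant in $R^*$.

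If $R$ is $A_k$ or $D_k$, then $u=\pm e_i\pm e_j$ in the usual coordinates. The projection of $\pm e_i$ on the span of $R$ is a vector $x\in R^*$ with $x\cdot u=1$ and $|x|\le1$. Then $|u/2-x|^2\le1/2=|u/2|^2$, so $u$ is not relevant. Only the exceptional cases remain. ∎

**Corollary 5.** *The indecomposable root lattices that are VR are $A_n$, $D_4$ and $E_8$.*

*Proof.* The projections of $e_1,\dots,e_n\in\mathbb R^{n+1}$ on $\mathbf 1^\perp$ form a basis of $A_n^*$. They equal $\frac1{n+1}\sum_j(e_i-e_j)$, so they are thin by (1). For $D_4$, each vector of the dual basis $e_1,e_2,e_3,\frac12\mathbf 1$ is half the sum of two roots. Theorem 4 covers $E_8$.

The other root lattices are not exceptional, so a VR basis would yield a dual basis with $|u_i|^2\le1$. But the minimal squared lengths in $E_6^*$ and $E_7^*$ are $4/3$ and $3/2$. Every basis of $D_n^*$ contains a vector outside $\mathbb Z^n$, of squared length at least $n/4$. ∎

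For $D_n$ ($n\ge5$), $E_6$ and $E_7$, the inexact decoding in Corlay et al. (2019) thus cannot be repaired by a change of basis.

## 4. The densest VR lattices

### 4.1 Short bases

We call a VR basis *short* if $d^2\ge2$ and $|u_i|\le1$ for all $i$. A compact VR basis with $d^2\ge2$ is short. Let $\delta(n)$ be the infimum of $\det\Gamma$ over short bases of rank $n$, with $\delta(0)=1$. The basis of $A_n$ above gives $\delta(n)\le n+1$.

**Lemma 6.** *Let $Q$ be positive definite, with eigenvalues $\mu_1,\dots,\mu_n$, and suppose $\sigma=n-\operatorname{tr}Q^{-1}\ge0$. Put $\psi_k=\mu_k+1/\mu_k-2\ge0$. Then $\sigma+\sum\psi_k=\operatorname{tr}Q-n$, and*
$$\det Q=e^\sigma\prod_k\mu_ke^{1/\mu_k-1}\ \ge\ (1+\sigma)\prod_k\Big(1+\frac{\psi_k}e\Big)\ \ge\ 1+\frac{\operatorname{tr}Q-n}{e}.$$
*In particular, $\delta(n)\ge1+n/e$.*

*Proof.* The function $(e^x-1-x)/x^2$ is increasing and equals $1/e$ at $x=-1$. Hence $e^x\ge1+x+x^2/e$ for $x\ge-1$. Taking $x=1/\mu_k-1$ and multiplying by $\mu_k$ gives $\mu_ke^{1/\mu_k-1}\ge1+\psi_k/e$. The identities are immediate. A short basis has $\operatorname{tr}\Gamma^{-1}\le n$ and $\operatorname{tr}\Gamma\ge2n$. ∎

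The next two lemmas lower the dimension by one.

**Lemma 7.** *Let $\mathcal B$ be VR and let $u_i$ be compact. Every $y$ with $u_i\cdot y\in\mathbb Z$ has a closest lattice point $x$ with $u_i\cdot x=u_i\cdot y$. The basis $\mathcal B\setminus\{b_i\}$ of $\Lambda\cap u_i^\perp$ is VR. Its determinant is $|u_i|^2\det\Gamma$, and its dual basis consists of the projections of the other $u_j$ on $u_i^\perp$.*

*Proof.* Translate so that $u_i\cdot y=0$. For small $t>0$, a lattice point $x_+$ closest to $y+tu_i$ is also closest to $y$. Thinness gives $u_i\cdot x_+>-1$, hence $u_i\cdot x_+\ge0$. Likewise, some point $x_-$ closest to $y$ has $u_i\cdot x_-\le0$.

Join $x_-$ to $x_+$ along edges of the Delaunay polytope. The product with $u_i$ changes by at most $1$ along each edge, so it vanishes at some vertex. This proves the first claim.

It follows that the Voronoi cell of $\Lambda\cap u_i^\perp$ is contained in $\mathcal V$, and Lemma 2 applies. The last sentence is linear algebra. ∎

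**Lemma 8.** *Let $\mathcal B$ be a short basis of rank $n$.*

*(i) Either $\delta(n-1)\le\frac12\det\Gamma$, or $\Lambda$ has a compact short basis.*

*(ii) If $|u_j|^2=1-\kappa$ for some $j$, then $\delta(n-1)\le(1-\kappa/2)\det\Gamma$.*

*In particular, $\delta$ is nondecreasing.*

*Proof.* (i) Perform the exchanges of Theorem 4. They keep all compact vectors and only add reflections of them, so the basis stays short. Suppose an exceptional summand of rank $k$ remains. Its dual is $E_k$, scaled so that the roots have length at most $1$. Its determinant is thus at least $2^k/3\ge2k$. Replacing it by $A_{k-1}$, of determinant $k$, gives $\delta(n-1)\le\frac12\det\Gamma$.

(ii) We may assume that the exchanges end with a compact basis. If $u=u_j$ is compact, it belongs to the new dual basis and we apply Lemma 7.

If $u$ is a mirror, put $v=2u/|u|^2$. Some vector $s$ of the new dual basis has $s\cdot v=1$, up to sign. Let $\theta=|u|^{-2}-1\ge0$ and $y=s+\theta u$. For a relevant vector $z$ there are two cases.

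- If $u\cdot z\le0$, then $y\cdot z\le1\le|z|^2/2$.
- If $u\cdot z\ge1$, then $y\cdot z\le(1+\theta)\,u\cdot z=\frac12v\cdot z\le|z|^2/2$.

Hence $y\in\mathcal V$, and $1\ge s\cdot y=|s|^2+\kappa/2$. Apply Lemma 7 to $s$. ∎

### 4.2 Dimension five

Coxeter's lattice $A_5^{+3}$ is generated by $A_5$ and the vectors $e_i+e_j-\frac13\mathbf 1\in\mathbb R^6$, $i\neq j$. It has $d^2=4/3$ and $\Delta=81/16$.

**Proposition 9.** *$A_5^{+3}$ is VR. Every VR lattice of rank five that is not similar to it has $\Delta>81/16$.*

**Sketch of proof.** Voronoi's reduction theory leaves only one case to exclude: a deformation of $D_5$ with $\Delta\le81/16$. Its dual basis must contain a half-integer vector $s$. Trace inequalities show that the lattice is a stack of layers orthogonal to $s$, each very close to $A_4$. The thinness of $s$, the minimum distance and the lengths of the other four dual vectors then impose incompatible conditions on the shift between layers. The complete proof is in Appendix B.1. ∎

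### 4.3 All dimensions

Define $L_r$ by the following table, each nonzero lattice being scaled to $d^2=2$.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $L_r$ | $0$ | $A_1$ | $A_2$ | $A_3$ | $D_4$ | $A_5^{+3}$ | $E_6^*$ | $E_7^*$ |
| $\Delta_r$ | $1$ | $2$ | $3$ | $4$ | $4$ | $81/16$ | $243/64$ | $8192/2187$ |

**Theorem 10.** *Let $n=8k+r\ge1$ with $0\le r\le7$. The lattice $E_8^k\oplus L_r$ is VR. Every VR lattice of rank $n$ satisfies $\Delta\ge\Delta_r$, with equality only if it is similar to $E_8^k\oplus L_r$. In particular $\gamma\le2$, with equality only for lattices similar to $E_8^k$.*

*Proof.* The first claim follows from Theorem 4, Corollary 5 and Proposition 9.

Scale a VR lattice to $d^2=2$ and decompose it as in Theorem 4. Every summand has squared minimum distance at least $2$. A summand similar to $E_8$, $E_6^*$ or $E_7^*$ has determinant at least $1$, $\Delta_6$ or $\Delta_7$ respectively, with equality only at $d^2=2$. Note that $\Delta_6,\Delta_7>3.7$.

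Let $m$ be the rank of the compact summand. If $1\le m\le5$, its determinant is at least $\Delta_m$, with equality only for $L_m$. For $m\le4$ this is the classical solution of the lattice packing problem, and for $m=5$ it is Proposition 9. If $m\ge6$, its determinant is at least $\delta(m)\ge\delta(5)\ge81/16$, by Lemma 8.

If two nonzero summands are not similar to $E_8$, then $\Delta>2\cdot3.7>\Delta_r$. Otherwise there is at most one such summand, and its rank is congruent to $r$ modulo $8$. The bounds above settle every case except that of a compact summand with $m\ge6$. In that case, if $r\ne5$, then $\Delta\ge81/16>\Delta_r$. If $r=5$, then $m\ge13$, and Lemma 6 gives $\Delta\ge1+13/e>81/16$. ∎

**Corollary 11.** *A densest lattice of dimension $n$ is VR if and only if $n\in\{1,2,3,4,8\}$.*

*Proof.* In these dimensions the densest lattices are $A_1,A_2,A_3,D_4,E_8$. In dimensions $5,6,7,9$, the lattices $D_5,E_6,E_7,\Lambda_9$ have $\Delta=4,3,2,1$, which is less than $\Delta_r$. The laminated lattices $\Lambda_{10},\dots,\Lambda_{17}$ have $\Delta<1$ (Conway and Sloane, 1999, Chapter 6). Adding copies of $E_8$ to them covers all $n\ge10$. ∎

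## 5. Indecomposable lattices and low dimensions

In high dimension, the optimal lattices of Theorem 10 are decoded block by block. The decision boundary functions of interest come from indecomposable lattices such as $A_n$, for which $\Delta=n+1$.

**Theorem 12.** *(i) There is an absolute constant $C$ such that every indecomposable VR lattice of rank $n\ge9$ satisfies*
$$\Delta\ge\max\big\{1+n/e,\ (1-Cn^{-1/4})(n+1)\big\}.$$

*(ii) For each $n\ge5$, there is an indecomposable VR lattice of rank $n$ with $\Delta=n+1-4/(n-2)^2$.*

**Sketch of proof.** By Theorem 4, part (i) is a lower bound on $\delta(n)$. Lemmas 7 and 8 let us assume that $\Gamma^{-1}$ is entrywise close to the identity. By Lemma 6, $\Gamma$ then has exactly one large eigenvalue. Thinness forces each $u_i$ to be nearly a positive combination of $b_i$ and the differences $b_i-b_j$, as it is for $A_n$. Selling's formula turns this into a sharp trace bound. Part (ii) is an explicit deformation of $A_n$. Both proofs are in Appendix B.2. ∎

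We do not determine the exact optimum among indecomposable lattices. Our last result, proved in Appendix B.3, locates the first lattices without a VR basis.

**Theorem 13.** *Every lattice of rank $n$ is VR if and only if $n\le3$.*

## Appendix A. Earlier results on bases adapted to the Voronoi cell

Corlay et al. (2018) defined VR bases, gave examples including $D_4$ and $E_8$, and mentioned the existence problem. Corlay et al. (2020) proved the VR property for $A_n$ and $E_8$ and excluded the Leech lattice. The positive half of Corollary 5 is therefore theirs. Theorem 10 extends their negative result to every lattice of coding gain above $2$.

Hunkenschröder, Reuland and Schymura (2018) call a basis compact when all relevant vectors have coordinates in $\{0,\pm1\}$, and we borrow their word. Their condition bounds the facet vectors of the Voronoi cell, whereas the VR condition bounds the cell itself. In integer programming, the VR condition is a form of the rounding property studied by Hübner and Schöbel (2014).

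Banaszczyk (1993) proved that $\Lambda^*$ always contains $n$ independent vectors of length at most $n/d$, which is optimal up to a constant. For an indecomposable, non-exceptional VR lattice, Theorem 4 replaces $n$ by $\sqrt2$.

McKilliam, Grant and Clarkson (2014) decode lattices with an obtuse superbase by a sequence of binary steps. The lattice of Appendix B.3 shows that such a superbase does not guarantee a VR basis.

The trace argument opening Appendix B.1 belongs to Voronoi's theory of perfect forms (see Martinet, 2003). Selling's formula and obtuse superbases are described by Conway and Sloane (1992). Their electrical interpretation is also classical.

## Appendix B. Deferred proofs

### B.1 Proof of Proposition 9

**$A_5^{+3}$ is VR.** For a three-element set $S\subset\{1,\dots,6\}$, put $w_S=\sum_{i\in S}e_i-\frac12\mathbf 1$. The dual lattice is $A_5\cup(w_{123}+A_5)$, and it has the basis $w_{123},w_{124},w_{125},w_{134},w_{234}$. We have
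$$w_S=\tfrac12\sum_{\{i,j\}\subset S}\big(e_i+e_j-\tfrac13\mathbf 1\big),$$
so (1) gives $h(w_S)\le\frac12\cdot\frac32\cdot\frac43=1$.

**Step 1: reduction to $D_5$.** Let $\Lambda$ be VR of rank five, with $d^2=2$ and $\det\Gamma\le81/16$. By Theorem 4 we may take a compact short basis. We use two classical results (see Martinet, 2003).

- (Voronoi) Every positive definite matrix is a nonnegative combination $\sum\lambda_zzz^T$ over the minimal vectors $z$ of some perfect form $F$.
- (Korkine and Zolotareff) The perfect forms of rank five are those of $A_5$, $A_5^{+3}$ and $D_5$. At minimum $2$, their determinants are $6$, $81/16$ and $4$.

Write $\Gamma^{-1}$ in this way, with $F$ of minimum $2$. Then
$$\operatorname{tr}(F\Gamma^{-1})=2\sum\lambda_z\le\sum\lambda_z\Gamma(z)=5.$$
The inequality of arithmetic and geometric means gives $\det F\le\det\Gamma$, with equality only if $F=\Gamma$. So either $\Lambda$ is similar to $A_5^{+3}$, or $F$ is the form of $D_5$. We show that the second case is impossible.

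In that case, identify $\Lambda$ with $D_5\subset\mathbb Z^5$, equipped with a form $Q$ of minimum $2$. From now on, $|\cdot|$ and the dot product are the standard ones of $\mathbb R^5$. Dual vectors are the functionals $z\mapsto w\cdot z$ with $w\in D_5^*$. Their squared length is $H(w)$, where $H=Q^{-1}$. We have
$$H=\sum_{r\text{ root}}\lambda_rrr^T,\qquad\operatorname{tr}H\le5,\qquad\det Q\le81/64 .$$
Lemma 6 gives $\operatorname{tr}Q\le5+17e/64<5.73$. It also gives $\psi_k<0.73$, so all eigenvalues of $Q$ are less than $3$.

Some dual basis vector $s$ lies outside $\mathbb Z^5$. Since $H(s)\le1$, we have $|s|^2<3$. After sign changes of the coordinates, $s=\frac12\mathbf 1$. Put $x=H(s)\le1$ and $g=Hs/x$. The expansion of $H$ shows that $g$ is a convex combination of the vectors $e_i+e_j$. After reordering,
$$1\ge g_1\ge\dots\ge g_5\ge0,\qquad\textstyle\sum g_i=2 .$$

Let $Q'$ be the restriction of $Q$ to $s^\perp$, with eigenvalues $q_1,\dots,q_4$. Let $H'$ be its inverse on $s^\perp$, extended by zero. Since $Qg=s/x$,
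$$Q(z)=Q'\big(z-(s\cdot z)g\big)+(s\cdot z)^2/x,\qquad H=H'+xgg^T.\tag{2}$$
We have $|g|^2\ge4/5$ and $\det Q'=H(s/|s|)\det Q=\frac45x\det Q$. Therefore
$$\sum_k1/q_k\le5-\tfrac45x,\qquad\prod_kq_k\le\tfrac{81}{80}x.\tag{3}$$

**Step 2: the layers are close to $A_4$.** Put $p_{ij}=\frac12Q(e_i-e_j)-1\ge0$ and $P=\sum_{i<j}p_{ij}$. On $s^\perp$,
$$Q'(z)=|z|^2-2\sum_{i<j}p_{ij}z_iz_j,$$
because both sides agree on the ten vectors $e_i-e_j$. The form $-2z_iz_j$ has eigenvalues $1,0,0,-\frac35$ on $s^\perp$. So $Q'$ is a convex combination of forms with spectrum $(1+P,1,1,1-\frac35P)$. In particular,
$$(1-\tfrac35P)|z|^2\le Q'(z)\le(1+P)|z|^2.$$
Moreover, $5.73>\operatorname{tr}Q=\operatorname{tr}Q'+Q(s/|s|)\ge4+\frac25P+\frac5{4x}$, so $P<1.2$.

If $f$ is concave on $(0,\infty)$, then $\operatorname{tr}f$ is concave on positive definite matrices. Thus
$$\sum_kf(q_k)\ge f(1+P)+2f(1)+f(1-\tfrac35P).\tag{4}$$
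Take $f(q)=1/q+\frac52\ln q$ for $q\ge4/5$, and continue it by its tangent $\frac{25}{16}q+\frac52\ln\frac45$ for $q<4/5$. This function is concave and nowhere exceeds $1/q+\frac52\ln q$. By (3), the left side of (4) is at most
$$5-\tfrac45x+\tfrac52\ln(\tfrac{81}{80}x)\le4.2+\tfrac52\ln\tfrac{81}{80}<4.232.$$
The right side is concave in $P$. It exceeds $4.24$ at $P=0.6$ and $4.30$ at $P=1.2$. Hence $P<0.6$.

Now take $f=\ln$ in (4). This gives $(1+P)(1-\frac35P)\le\frac{81}{80}x$. The left side is concave, and exceeds $81/80$ at both $P=1/30$ and $P=0.6$. Hence $P<1/30$, and then
$$\frac1x\le\frac{81/80}{1+0.38P}\le\frac{81}{80}-\frac P3.\tag{5}$$

**Step 3: three conditions on the shift $g$.** Let $y=\frac25\mathbf 1$, so that $s\cdot y=1$. By Lemma 7, some lattice point $z$ closest to $y$ has $s\cdot z=1$. Any such $z$ satisfies $|y-z|^2\ge6/5$. From $Q(y-z)\le Q(y)$ and (2), we get
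$$\tfrac65(1-\tfrac35P)\le(1+P)(|g|^2-\tfrac45)+1/x .$$
Together with (5) and $P<1/30$, this yields
$$|g|^2>0.968.\tag{6}$$

Put $m=g_1+g_2$. The minimum distance gives $2\le Q(e_1+e_2)\le(1+P)(2-2m+|g|^2)+1/x$. With (5), this yields
$$2m-|g|^2<1.034.\tag{7}$$

Finally, let $w$ be one of the four other dual basis vectors. Its projection on $s^\perp$ is a nonzero vector of $A_4^*$, of squared length at most $(1+P)H'(w)<6/5$. It is therefore $\pm y_j$, where $y_j=e_j-\frac15\mathbf 1$. So $w\in\pm e_j+\mathbb Zs$, and the four vectors give four distinct indices $j$. By the Cauchy–Schwarz inequality,
$$H'(e_j)\ge\frac{(e_j\cdot y_j)^2}{Q'(y_j)}\ge\frac{16/25}{4/5+8P/25}\ge\frac{15}{19}.$$
From $H(w)\le1$ and (2), we get $\operatorname{dist}(g_j,\mathbb Z)^2\le\frac4{19}\cdot\frac{81}{80}<0.462^2$. Hence
$$\text{at most one }g_j\text{ lies in }J=(0.462,\,0.538).\tag{8}$$

**Step 4: the conditions are incompatible.** Let $\Phi=m-|g|^2$. By (6) and (7), $\Phi<0.033$. On the other hand, since $g_3+g_4+g_5\ge1-g_1$,
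$$\Phi=(1-g_1)(g_1-g_2)+\sum_{i\ge3}g_i(g_2-g_i)\ge(1-g_1)(g_1-g_3)\ge0.$$
So $0.968<m<1.034$. It follows that $g_2<0.517$ and $g_2\ge(2-m)/3>0.322$, and that $0.484<g_1<0.712$. By (8), $g_3\le0.462$.

- If $g_1\ge0.538$, then $\Phi\ge(1-g_1)(g_1-0.462)\ge0.462\cdot0.076>0.035$, a contradiction.
- Otherwise $g_1\in J$, so $g_2\le0.462$. Then $|g|^2\le g_1^2+0.462(2-g_1)<0.965$, contradicting (6). ∎

### B.2 Proof of Theorem 12

#### Proof of (i)

Scale to $d^2=2$. By Theorem 4 the lattice has a short basis, so $\Delta\ge\delta(n)\ge1+n/e$. It remains to prove $\delta(n)\ge(1-O(n^{-1/4}))n$ for large $n$. All implied constants are absolute.

**Step 1: choice of the dimension.** Let $m\in\{1,\dots,n\}$ minimize $\delta(m)/m^2$. Then $1/(em)\le\delta(n)/n^2\le2/n$, so $m\ge n/(2e)$. Also $\delta(n)/n\ge\delta(m)/m$. It is therefore enough to treat dimension $m$, which we rename $n$. We now have
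$$\delta(n-k)\ge(1-k/n)^2\delta(n)\qquad(k=1,2).$$

Take a short basis with $\det\Gamma\le(1+1/n)\delta(n)\le n+3$. By Lemma 8(i), we may assume it is compact. Put $H=\Gamma^{-1}$, $K=I-H$ and $\varepsilon=n^{-1/2}$.

Lemma 7 gives $\delta(n-1)\le H_{ii}\det\Gamma$. After $b_i$ is deleted, the $j$-th dual vector has squared length at most $1-H_{ij}^2$. So Lemma 8(ii) gives $\delta(n-2)\le(1-H_{ij}^2/2)\det\Gamma$. Consequently
$$0\le K_{ii}\le3/n,\qquad K_{ij}^2\le10/n\quad(i\ne j).\tag{9}$$

**Step 2: the spectrum.** Apply Lemma 6 to $\Gamma$. We have $\sigma\le3$, so $\Psi=\sum\psi_k\ge n-3$. Expanding the product,
$$n+3\ge\frac\Psi e+\frac{\Psi(\Psi-\max_k\psi_k)}{2e^2}.$$
Thus one $\psi_k$ is of order $n$, and the others have a bounded sum. The corresponding eigenvalue $\mu$ is of order $n$ rather than $1/n$, because $\mu e^{1/\mu-1}\le n+3$. The other eigenvalues lie between two positive constants. In particular, $\|z\|_1\le|z|^2=O(\Gamma(z))$ for integer vectors $z$.

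Let $\xi$ be a unit eigenvector for $\mu$, and put $a=\sqrt{\mu-1}\,\xi$. Changing the signs of basis vectors, we may assume that all $a_i\ge0$. Write $\Gamma=I+E+aa^T$, so that $E\xi=0$.

The vector $u_i$ has coordinates $He_i$ in the basis $\mathcal B$. By (1) and compactness,
$$He_i=\sum_z\lambda_{i,z}z,\qquad\sum_z\lambda_{i,z}\Gamma(z)\le2,\qquad\lambda_{i,z}\ge0,\quad z_i\le1,\tag{10}$$
where $z$ runs over the relevant vectors. Hence $\|Ke_i\|_1=O(1)$, and (9) gives $|Ke_i|^2=O(\varepsilon)$.

We have $E=K+KSK$, where $S$ equals $\Gamma$ on $\xi^\perp$ and $-\mu/(\mu-1)$ on $\xi$. The operator norm of $S$ is bounded, so
$$E_{ij}=O(\varepsilon)\quad\text{for all }i,j.$$
Since $\Gamma_{ii}\ge2$, it follows that $a_i\ge1/2$.

**Step 3: approximate positivity.** Put $e_0=0$ and $D_{ij}=\Gamma(e_i-e_j)-2\ge0$ for distinct $i,j\in\{0,\dots,n\}$. If $z$ is an integer vector with $\Gamma(z)\le5/2$, then $\|z\|_1=O(1)$, and so
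$$\Gamma(z)=|z|^2+(a\cdot z)^2+O(\varepsilon).$$
If moreover $z_i=1$, this forces $z=e_i-e_j$ for some $j\ge0$. Every $z$ in (10) that is not of this form therefore satisfies $\Gamma(z)-2z_i\ge\Gamma(z)/5$.

By (9) and (10), $\sum_z\lambda_{i,z}(\Gamma(z)-2z_i)\le6/n$, and all terms are nonnegative. Let $\lambda_{ij}$ be the weight of $e_i-e_j$ in (10). We obtain
$$\Big\|He_i-\sum_j\lambda_{ij}(e_i-e_j)\Big\|_1=O(1/n),\qquad\sum_j\lambda_{ij}D_{ij}\le6/n,\qquad\sum_j\lambda_{ij}\le1.\tag{11}$$
Put $u_0=-\sum_{i\ge1}u_i$ and $c_{ij}=-u_i\cdot u_j$. For $i\ge1$, (11) implies
$$\sum_{0\le j\le n,\ j\ne i}|c_{ij}-\lambda_{ij}|=O(1/n).\tag{12}$$

**Step 4: the vector $a$ is nearly constant.** Let $p=H\mathbf 1$, so that $p_i=c_{i0}\ge-O(1/n)$. Put $\beta=a\cdot p=(a\cdot\mathbf 1)/\mu$. Since $n/2\le a\cdot\mathbf 1\le\sqrt{n\mu}$, the number $\beta$ lies between two positive constants. Moreover,
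$$\tfrac12\|p\|_1\le\sum a_i|p_i|\le\beta+O(1/n)\sum a_i=O(1).$$
The equation $\mathbf 1=\Gamma p=p+Ep+\beta a$ now gives
$$\beta a_i=1-p_i+O(\varepsilon).\tag{13}$$

Fix $i\ge1$, and let the next sums run over $j\ge1$, $j\ne i$. By (12) and (13),
$$\sum_j\lambda_{ij}=H_{ii}-p_i+O(1/n)=\beta a_i+O(\varepsilon),$$
which is bounded below by a positive constant.

Since $D_{ij}=(a_i-a_j)^2+O(\varepsilon)$, (11) gives $\sum_j\lambda_{ij}(a_i-a_j)^2=O(\varepsilon)$. By the Cauchy–Schwarz inequality and (13), $\sum_j\lambda_{ij}|p_i-p_j|=O(\sqrt\varepsilon)$. Also $\lambda_{ij}=O(\varepsilon)$ by (9) and (12), so $\sum_j\lambda_{ij}|p_j|=O(\varepsilon)$.

These three estimates show that $p_i=O(\sqrt\varepsilon)$. Hence $a_i=1/\beta+O(\sqrt\varepsilon)$, and for $i,j\ge1$,
$$D_{ij}=O(\varepsilon),\qquad D_{i0}=D_{10}+O(\sqrt\varepsilon).\tag{14}$$

**Step 5: the trace bound.** Selling's formula reads $H=\sum_{0\le j<i\le n}c_{ij}(e_i-e_j)(e_i-e_j)^T$. Multiply by $\Gamma$ and take the trace. This gives
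$$T:=\sum_{i=0}^n|u_i|^2=2\sum_{j<i}c_{ij}=n-\sum_{j<i}c_{ij}D_{ij}.$$
By (12), the negative parts of the $c_{ij}$ have a bounded sum. By (14), the terms $c_{ij}D_{ij}$ with $j\ge1$ thus sum to at least $-O(\varepsilon)$. The terms with $j=0$ sum to $D_{10}\,H(\mathbf 1)+O(\sqrt\varepsilon)\ge-O(\sqrt\varepsilon)$. So $T\le n+O(n^{-1/4})$.

The matrix $\sum_{i=0}^nu_iu_i^T$ has trace $T$. By the Cauchy–Binet formula, its determinant is $(n+1)/\det\Gamma$. Therefore
$$\frac{n+1}{\det\Gamma}\le\Big(\frac Tn\Big)^n\le1+O(n^{-1/4}).$$
Since $\det\Gamma\le(1+1/n)\delta(n)$, the claim follows. ∎

#### Proof of (ii)

Let $p=2/(n-2)<1$. Equip $\{(z_0,\dots,z_n)\in\mathbb Z^{n+1}:\sum z_i=0\}$ with the form $M(z)=|z|^2-2pz_1z_2$. The determinant is
$$\det M\cdot\mathbf 1^TM^{-1}\mathbf 1=(1-p^2)\Big(n-1+\frac2{1-p}\Big)=n+1-\frac4{(n-2)^2}.$$

If $|z_1+z_2|\le1$, then $z_1z_2\le0$ and $M(z)\ge|z|^2$. Otherwise the remaining coordinates contribute at least $2$. So the minimum is $2$. The minimal vectors $e_0-e_j$ form a basis and are pairwise non-orthogonal. A minimal vector lies in a single orthogonal summand, so the lattice is indecomposable.

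The functionals $z_1,\dots,z_n$ form a dual basis. Let $R=\{0,3,\dots,n\}$, and let $\pi$ be the probability vector proportional to $M^{-1}\mathbf 1$. For $k\in R$, the functional $z_k$ is represented by $\sum_j\pi_j(e_k-e_j)$, which is thin by (1).

The functional $z_1$ is represented by
$$\theta\Big((n-2)e_1+e_2-\sum_{k\in R}e_k\Big),\qquad\theta=\frac1{n-1-p}.$$
This is $\theta$ times the average of the vectors $e_1+e_2-e_k-e_l$, plus $(n-3)\theta$ times the average of the vectors $e_1-e_k$, where $k\ne l$ range over $R$. Its cost in (1) is $\theta(2-p)+(n-3)\theta=1$. The functional $z_2$ is symmetric. ∎

### B.3 Proof of Theorem 13

**Rank at most three.** Such a lattice has an obtuse superbase (Conway and Sloane, 1992). This is a basis $b_1,\dots,b_n$ such that, with $b_0=-\sum_{i\ge1}b_i$, all $c_{ij}=-b_i\cdot b_j$ are nonnegative for $i\neq j$. Then
$$\Big|\sum_{i=0}^nz_ib_i\Big|^2=\sum_{i<j}c_{ij}(z_i-z_j)^2.$$
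To each edge $kl$ of the complete graph on $\{0,\dots,n\}$, associate the functional $z_k-z_l$. The edges of any spanning tree give a dual basis.

View the $c_{ij}$ as conductances. The functional $z_k-z_l$ is represented by $u=\sum t_ib_i$, where $t$ is the potential of a unit current from $k$ to $l$. By the maximum principle, $t_l\le t_i\le t_k$. Put $I_{ij}=c_{ij}|t_i-t_j|$. Writing $u=\int_{t_l}^{t_k}\sum_{t_i>\tau}b_i\,d\tau$ in (1), we get
$$2h(u)\le\sum_{i<j}I_{ij}=2-I_{kl}+I_{pq}.$$
Here $pq$ is the edge disjoint from $kl$, and we used that the currents at $k$, and those at $l$, sum to $1$.

For $n\le2$ there is no edge $pq$, so all edges are thin. For $n=3$, we have $I_{pq}\le I_{kl}$ in each of two cases.

- Suppose $c_{kl}\ge c_{pq}$. Then the maximum principle gives the inequality.
- Suppose $kl$ has the largest conductance at $l$, and say $t_p\ge t_q$. Conservation of current at $q$ gives $I_{pq}\le I_{ql}\le I_{kl}$.

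So the thin edges meet all three perfect matchings and cover all four vertices. A disconnected graph covering four vertices is a single perfect matching. Hence the thin edges contain a spanning tree.

**Rank at least four.** Equip $\{z\in\mathbb Z^5:\sum z_i=0\}$ with the form $\sum c_iz_i^2$, where $c=(4,4,4,1,1)$. The vectors $e_i-e_{i+1}$, taken cyclically, form an obtuse superbase.

For $w\in\mathbb Z^5$, put $\bar w=(w_1+w_2+w_3+4w_4+4w_5)/11$ and $x_i=w_i-\bar w$. The functional $z\mapsto w\cdot z$ is represented by $u=(x_i/c_i)_i$. For any choice of signs, $\frac12\sum\pm c_iz_i\le\frac12\sum c_iz_i^2$ on the lattice, so this functional defines a point of $\mathcal V$. Hence $2h(u)\ge\sum|x_i|$.

Suppose that $u$ is thin and $w_4-w_5$ is odd. Then $|w_4-w_5|=1$, and we may normalize $w_4=1$, $w_5=0$. As $|x_4|+|x_5|\ge1$, we have $|x_1|+|x_2|+|x_3|\le1$. But $x_1+x_2+x_3=4(2\bar w-1)$, so $|\bar w-\frac12|\le\frac18$. Each of $|x_1|,|x_2|,|x_3|$ is then at least $3/8$, a contradiction.

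Thus every thin vector has $w_4-w_5$ even, and the thin vectors do not generate the dual lattice. For $n>4$, take the orthogonal sum with $\mathbb Z^{n-4}$. Since $h$ is additive over summands, the first component of a thin vector is thin or zero, and the same obstruction applies. ∎
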